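\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\fr}[1]{(\ref{#1})}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large{\bf A computational barrier for the simultaneous blind deconvolution
with fractional Gaussian noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that deconvolution with noisy kernels has a statistical--computational gap.
Under the hypergraph planted clique conjecture, there are Besov balls and noise levels for which
every polynomial-time estimator misses the minimax rate by a power of the noise level.
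This happens already with one channel. For a range of balls $B^s_{1,q}$ and noise levels we find,
up to subpolynomial factors, both the minimax rate and the best polynomial-time rate.
Over a larger range, the worst price of computation is exactly the passage from the minimax
risk $r$ to $r^{2/3}$.\\

{\bf AMS (2000) Subject Classification: 62G05, 62G20, 68Q17}
\end{abstract}

\section{Introduction.}

Let $f$ be an unknown real periodic function on $[0,1]$. It is seen through $M$ channels,
whose kernels $g_l$ are themselves available only with noise:
\be\label{model}
Y_l(t)=\int_0^1 f(s)g_l(t-s)\,ds+\varepsilon^{\alpha_1}Z_{1l}(t),\qquad
g_l^{\delta}(t)=g_l(t)+\delta^{\alpha_2}Z_{2l}(t),\qquad l=1,\dots,M.
\ee
The $Z_{il}$ are independent fractional Gaussian noises (derivatives of fractional Brownian motions)
with Hurst parameters $1-\alpha_i/2$, where $\alpha_i\in(0,1]$. This is the model of
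Benhaddou~(2018), with indices common to all channels. That paper seeks a computable estimator
which is near-minimax over Besov balls, and proposes wavelet thresholding. We ask whether any such
estimator exists.

In the neighbouring problems one does. Thresholding is near-minimax when the kernels are known
(Johnstone et al.~(2004), Kulik et al.~(2015)). Explicit spectral estimators are near-minimax over
Sobolev balls when the singular values are noisy (Cavalier and Hengartner~(2005), Delattre et
al.~(2012), Johannes and Schwarz~(2013)). For general elliptic operators observed with noise,
Hoffmann and Reiss~(2008) attain the minimax Besov rates by Galerkin inversion and thresholding.

Computational lower bounds by reduction from planted clique were developed for high-dimensional
models by Berthet and Rigollet~(2013), Ma and Wu~(2015) and Brennan et al.~(2018). The hypergraph
version of the conjecture is the usual assumption for tensor problems (Zhang and Xia~(2018),
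Luo and Zhang~(2020, 2022)). We know of no earlier bound of this kind for model \fr{model},
whose unknown is a single function of one variable and whose operator is diagonal in a known basis.

Our answer is negative, unless cliques can be detected efficiently in random hypergraphs.
Theorem~\ref{th:hard} gives a lower bound for all polynomial-time estimators.
Theorem~\ref{th:rates} shows that, for a range of balls $B^s_{1,q}$, this bound is attained by a new
estimator based on convex programming, while the minimax rate can be polynomially faster.
Theorem~\ref{th:fixed} shows that the gap occurs for every fixed $M$. It occurs even with
$\varepsilon=\delta$, when the kernel noise has the longer memory.

The source of the gap is as follows. Frequencies at which the kernels are below their noise level are
usually discarded. Yet products of observations at such a frequency have means $w|\tilde f|^2$,
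$w\tilde f$ and $w$, where $w$ is the unknown squared modulus of the kernel. An exhaustive search can
recover a sparse signal from these. On the other hand, $w$ can be chosen to cancel the linear trace of
the signal in the first two moments, which are the accurate ones. The positions of the large wavelet
coefficients then appear only through their sums and differences, and this lets us hide a clique in them.

\section{Estimation Algorithm.}

Throughout, $\varepsilon$, $\delta$ and $M\ge1$ are fixed powers of an index $T\to\infty$, up to
constant factors. The main case is $\varepsilon,\delta\to0$, with $M$ fixed or growing, but we also allow
large noise compensated by many channels. Put $L=\ln T$. The letters $c,C$ denote positive constants
independent of $T$. We write $a\lesssim b$ if $a\le CL^Cb$, $a\ll b$ if $a=O(bT^{-c})$, and $a\asymp b$
for equality up to constants. Products of vectors are taken coordinatewise, and $\|\cdot\|$ is the
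Euclidean norm. Let $\tilde h(m)$ denote the Fourier coefficients of $h$.

\medskip\noindent
{\bf Assumption 1.} For some $\nu>0$ and $0<c_1<c_2$, and for all $l$ and $m$,
\be\label{kern}
c_1(1\vee|m|)^{-2\nu}\le|\tilde g_l(m)|^2\le c_2(1\vee|m|)^{-2\nu}\ln^3(e+|m|).
\ee
This is the regular-smooth condition, with a logarithmic factor allowed on the right. Denote
\[
V_1=\varepsilon^{2\alpha_1},\qquad V_2=\delta^{2\alpha_2},\qquad a_i=2\nu+\alpha_i-1 .
\]

We work one resolution level at a time. Let $I_{-1}=\{0\}$ and $I_j=\{2^j,\dots,2^{j+1}-1\}$ for
$j\ge0$. At level $j$ put $n=|I_j|$, $\theta_m=\tilde f(m)$ and
$g_{lm}=c_1^{-1/2}(1\vee m)^{\nu}\tilde g_l(m)$, and consider the sequence model
\be\label{block}
y_{lm}=\theta_mg_{lm}+\sigma\xi_{lm},\qquad x_{lm}=g_{lm}+\tau\eta_{lm},\qquad m\in I_j,\quad l\le M.
\ee
The real and imaginary parts of all $\xi_{lm},\eta_{lm}$ are independent standard normal variables.

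\begin{lemma}\label{lem:noise}
By rescaling and adding independent Gaussian noise, any finite number of levels of \fr{model} can be
turned into \fr{block} with $(\sigma^2,\tau^2)=C(V_1n^{a_1},V_2n^{a_2})$. In the same way,
\fr{block} with $(\sigma^2,\tau^2)=c(V_1n^{a_1},V_2n^{a_2})$ can be turned into those levels of \fr{model}.
\end{lemma}

Only levels with $n\le T^C$ will be used, so that $1\le|g_{lm}|^2\le W:=CL^3$. Let
$(F\theta)_t=n^{-1/2}\sum_m\theta_me^{2\pi imt/n}$ be the unitary discrete Fourier transform.
Suppose that $\|F\theta\|_p\le R$, where $1\le p<2$. For a tuning parameter $k\ge1$ define
\be\label{par}
\beta=\frac2p-1,\quad E=R^2k^{-\beta},\quad \bar\sigma^2=\sigma^2+\frac{kE}{n},\quad
\bar\tau^2=1+\tau^2,\quad \Delta=\frac{\bar\sigma^2\bar\tau^2}{M},\quad
\lambda=\frac{\bar\tau^2}{\sqrt M}.
\ee
When $p=1$ one has $kE=R^2$, so $\bar\sigma$ and $\Delta$ do not depend on $k$.

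A Gaussian observation can be \emph{cloned} into $J$ independent copies with the same mean and $J$ times
the variance: append $J-1$ pure noise variables, rotate and rescale. We shall use $J\lesssim1$ copies of
\fr{block}. From two copies $(y,x)$ and $(y',x')$ form the moments
\be\label{mom}
S_{2m}=\frac1M\sum_l\re(y_{lm}\overline{y'_{lm}}),\qquad
S_{1m}=\frac1M\sum_ly_{lm}\overline{x'_{lm}},\qquad
S_{0m}=\frac1M\sum_l\re(x_{lm}\overline{x'_{lm}}).
\ee
Their means are $w|\theta|^2$, $w\theta$ and $w$, where $w_m=M^{-1}\sum_l|g_{lm}|^2\in[1,W]$.
The \emph{rescaled moments} are $(\bar\tau/\bar\sigma)^iS_i$. They correspond to the signal
$z=\theta\bar\tau/\bar\sigma$, and we put $\bar E=E\bar\tau^2/\bar\sigma^2$.

\medskip\noindent
{\bf Estimator I.} This is a selection by pairwise tests, in the manner of Birg\'e~(2006). It uses the
rescaled moments. For $h,h'\in\CC$ let $\la h\ra=(1+|h|^2)^{1/2}$,
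$Q_m(h)=S_{2m}-2\re(\bar hS_{1m})+|h|^2S_{0m}$ and
\[
\Psi_m(h,h')=\begin{cases}
S_{2m}-|h'|^2/4,&\mbox{if }\la h'\ra>4\sqrt W\la h\ra,\\
|h|^2/4-S_{2m},&\mbox{if }\la h\ra>4\sqrt W\la h'\ra,\\
\frac{\la h'\ra}{\la h\ra}Q_m(h)-\frac{\la h\ra}{\la h'\ra}Q_m(h'),&\mbox{otherwise.}
\end{cases}
\]
For vectors put $\Psi(h,h')=\sum_m\Psi_m(h_m,h'_m)$. Given a finite set $\mathcal H\subset\CC^n$, return
a minimizer over $h\in\mathcal H$ of $\max_{h'\in\mathcal H}\Psi(h,h')$.

\medskip\noindent
{\bf Estimator II.} This uses the moments \fr{mom} without rescaling. Start from $h=0$ and repeat
$\lceil W\ln(ek)\rceil$ times, each time with fresh copies: replace $h$ by the projection of
$h+W^{-1}(S_1-hS_0)$ onto $\{v:\|Fv\|_1\le\sqrt{kE},\ \|v\|\le R\}$.

\medskip\noindent
{\bf Estimator III.} Here $p=1$, and the moments are rescaled. Let $\Lambda=(k\bar E)^{1/2}$ and
$\mathcal K=\{v:\|Fv\|_1\le\Lambda\}$, so that $z\in\mathcal K$. Let $K$, and then $K'$, be sufficiently
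large powers of $L$. Start from $h=0$ and $D=\Lambda$. Repeat the following $\lceil W\ln(ek)\rceil$ times,
each time with fresh copies.
\begin{enumerate}
\item Put $H_0=1\vee(k\lambda/\sqrt n)$, $H=H_0\vee(D/\sqrt n)$, $\omega_m=(H^2+|h_m|^2)^{-1}$ and
$\mu=K\lambda/H$. Let $\Omega=\{m:|h_m|\le H\}$ if $D<\sqrt nH_0$, and $\Omega=\emptyset$ otherwise.
\item Find $v\in\mathcal K$ and $b\in\RR^n$ such that
\be\label{prog}
b\ge|v|^2,\qquad \|F(\omega(S_2-v\bar S_1))\|_\infty\le\mu,\qquad \|F(\omega(S_2-b))\|_\infty\le\mu .
\ee
If there is no solution, take $v=0$.
\item Replace $h$ by the projection onto $\mathcal K$ of
$\II_\Omega\,(h+W^{-1}(S_1-hS_0))+\II_{\Omega^c}\,v$. Replace $D$ by $(1-\frac1{2W})D+K'\bar E^{1/2}$.
\end{enumerate}
The constraints in \fr{prog} are of the type used by Cand\`es and Tao~(2007) and, for noisy designs, by
Rosenbaum and Tsybakov~(2010). The middle one uses the blurred signal, rather than the noisy kernel, as an
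instrument. All the programs are convex, and solving them to accuracy $T^{-C}$ affects only constants below.
Outputs of Estimators I and III are multiplied by $\bar\sigma/\bar\tau$ to estimate $\theta$.

\begin{lemma}\label{lem:upper}
In model \fr{block}, let $\|F\theta\|_p\le R$ and
$n,k,R^{\pm1},\sigma^{\pm1},\tau^{\pm1}\le T^C$. Each of the following bounds on
$\EE\|\widehat\theta-\theta\|^2$ is attained by some estimator, up to a factor $CL^C$:
\begin{align*}
\mbox{\rm(i)}\quad&E+k\Delta;\\
\mbox{\rm(ii)}\quad&E+(k\wedge n)\,\bar\tau^2(\sigma^2+\tau^2R^2/n)/M;\\
\mbox{\rm(iii)}\quad&n\Delta,\quad\mbox{if }p=1;\\
\mbox{\rm(iv)}\quad&R\Delta^{1/2}+\min\big\{R^{4/3}\Delta^{1/3},\ R^{3/2}(\Delta\lambda^2/n)^{1/4}\big\},
\quad\mbox{if }p=1.
\end{align*}
The estimators in {\rm(ii)}, {\rm(iii)} and {\rm(iv)} run in polynomial time.
\end{lemma}

\section{Minimax and polynomial-time convergence rates in the $L^2$-risk.}

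\noindent
{\bf Assumption 2.} Let $\psi_{j,t}$ be the periodized Meyer basis, $1\le p<2$, $1\le q\le\infty$ and
$s^*=s+1/2-1/p>0$. For a fixed $A>0$, the function $f$ lies in
\[
B^s_{p,q}(A)=\Big\{f:\Big(\sum_j2^{js^*q}\big(\sum_t|\la f,\psi_{j,t}\ra|^p\big)^{q/p}\Big)^{1/q}\le A\Big\}.
\]
The \emph{risk} of $\widehat f$ is the supremum of $\EE\|\widehat f-f\|_2^2$ over all $f$ and $g_l$ satisfying
Assumptions 1 and 2. Its infimum over all estimators is the minimax risk $\mathcal R$.

An estimator, possibly randomized, is \emph{polynomial-time} if it reads the Fourier coefficients of the data
up to frequency $T^C$ and returns a trigonometric polynomial after at most $T^C$ operations. Real arithmetic,
elementary functions, and drawing a uniform or normal variable have unit cost. The known constants of the
model, including the noise covariances, are given. The next assumption refers to the same model of computation.

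\medskip\noindent
{\bf Assumption 3.} Let $\mathcal G(N)$ be the random $6$-uniform hypergraph on $N$ vertices with edge
probability $1/2$. Let $\mathcal G(N,k)$ be obtained by adding all edges inside a uniformly random set of $k$
vertices. If $k\le N^{1/2-c}$ for a constant $c>0$, then no randomized polynomial-time test between
$\mathcal G(N)$ and $\mathcal G(N,k)$ has both error probabilities tending to zero.

\medskip
This is the hypergraph planted clique conjecture, in a weaker form than Conjecture 1 of Luo and Zhang~(2020).
We need two more lemmas. The first links Assumption 2 to Section 2.

\begin{lemma}\label{lem:besov}
If $f\in B^s_{p,q}(A)$, then $\|F\theta\|_p\le C(j+2)n^{-s^*}$ at every level $j$. Conversely, a real $f$ with
spectrum in $\pm I_j$ and $\|F\theta\|_p\le c\,n^{-s^*}/(j+2)$ lies in $B^s_{p,q}(A)$.
\end{lemma}

The second provides the squared modulus of a kernel that hides the signal. Hiding a direction by cancelling
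Hermite coefficients is a known device; see Diakonikolas et al.~(2017).

\begin{lemma}\label{lem:poly}
Let
\[
P(x)=31x^4-180x^3+1364x^2-3960x+3543,\qquad \Phi_i(x)=(9/5+x)^iP(x),\quad i=0,1,2.
\]
Then $P\ge1$ on $\RR$. If $G=\sqrt{2/k}\sum_{v=1}^k\cos\phi_v$, then
$\Phi_i(G)=\sum_{|\gamma|\le6}c_{i,\gamma}\cos\la\gamma,\phi\ra$, where $\gamma\in\mathbb Z^k$ and
$|\gamma|=\sum_v|\gamma_v|$. The coefficient $c_{i,\gamma}$ depends only on $i$, $k$ and the multiset of the
$|\gamma_v|$, and
\be\label{coef}
|c_{i,\gamma}|\le Ck^{-(i+1)/2}\qquad\mbox{for all }\gamma\ne0 .
\ee
\end{lemma}

Put $u=2s^*$ and $s_i=(1/p-1/2)(2\nu+\alpha_i)$. The $s_i$ are the elbows in Benhaddou~(2018). Define
\[
r_1=\Big(\frac{V_1}M\Big)^{\frac{2s}{2s+2\nu+\alpha_1}},\qquad r_2=\frac{V_2}M,\qquad
r_3=\Big(\frac{V_1V_2}M\Big)^{\frac{u}{u+a_1+a_2}},\qquad r=r_1\vee r_2\vee r_3 .
\]
The computational rate is determined by a frequency $n_*$ and a sparsity $k_*$. These are powers of $T$, up to
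constants, that solve
\be\label{crit}
k_*V_2^2\,n_*^{2a_2-1}=M,\qquad k_*^{2+\beta}V_1V_2\,n_*^{u+a_1+a_2}=M .
\ee
Given a solution, put
\be\label{r4}
r_4=n_*^{-u}k_*^{-\beta}=r_3\,k_*^{\frac{2(2s-s_1-s_2)}{u+a_1+a_2}} .
\ee
Whenever we use $r_3$, the denominator $u+a_1+a_2$ is positive. Thus $r_4\gg r_3$ if $k_*\gg1$ and
$s>(s_1+s_2)/2$.

\begin{theorem}\label{th:hard}
Let Assumption 3 hold, and let \fr{crit} have a solution with $1\ll k_*\ll n_*^{1/12}$. Then no polynomial-time
estimator has risk $\ll r_4$.
\end{theorem}

\begin{theorem}\label{th:rates}
Let $p=1$, $s_1\vee s_2\le s\le s_1+s_2-1/2$ and $V_1\vee V_2\vee V_1V_2\le M$.
\begin{enumerate}
\item[\rm(a)] The minimax risk satisfies $r\lesssim\mathcal R\lesssim r$.
\item[\rm(b)] Let $s_1\vee s_2<s\le s_2+(s_1-1)/3$. Then \fr{crit} has a unique solution, and some
polynomial-time estimator has risk $\lesssim r\vee r_4$. If Assumption 3 holds and $k_*\ll n_*^{1/12}$, then no
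polynomial-time estimator has risk $\ll r\vee r_4$. For each such $s$, there is a nonempty open set of
exponents of $(\varepsilon,\delta,M)$ on which $\varepsilon,\delta\to0$, $k_*\ll n_*^{1/12}$ and $r_4\gg r$.
\item[\rm(c)] Some polynomial-time estimator has risk $\lesssim r^{2/3}$. Under Assumption 3 this statement is
false if $2/3$ is replaced by any larger constant.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:fixed}
Let $M\ge1$ be fixed, let $\delta\to0$, and suppose that
\be\label{range}
\frac{a_1+a_2}2<\frac u\beta<\frac{2a_2-1}{1+2\beta}.
\ee
Put $\varrho_0=(2u+2a_1+1)/(2a_2-1)$. There is $c>0$, which can be chosen locally uniformly in $s$, such that if
\[
\varrho_0<\frac{\alpha_1\ln\varepsilon}{\alpha_2\ln\delta}<\varrho_0+c,
\]
then $r_3\lesssim\mathcal R\lesssim r_3\ll r_4$. Under Assumption 3, no polynomial-time estimator then has risk
$\ll r_4$.
\end{theorem}

\begin{remark}{\rm
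{\bf(i)} Take white noise, $\nu=2$ and the ball $B^3_{1,q}(A)$. The minimax rate is
\[
\Big(\frac{\varepsilon^2}M\Big)^{6/11}\vee\frac{\delta^2}M\vee\Big(\frac{\varepsilon^2\delta^2}M\Big)^{5/13}.
\]
When $k_*\ll n_*^{1/12}$, the polynomial-time rate has the additional term $r_4=(\varepsilon\delta^3/M)^{1/2}$.\\
{\bf(ii)} For every $4/3<p<2$ and all large $\nu$, condition \fr{range} holds on an interval of values of $s$.
Theorem~\ref{th:fixed} covers equal sample sizes. For example, let $M=1$, $\varepsilon=\delta$, $\nu=3$, $p=3/2$,
$\alpha_1=1$ and $\alpha_2=3/5$. At $s=7/6$ condition \fr{range} holds and $\varrho_0=\alpha_1/\alpha_2$, so the
gap is present for all $s$ slightly below $7/6$.\\
{\bf(iii)} Let $M=1$, $s>s_1\vee s_2$, and let $\varepsilon$ be a high power of $\delta$.
Theorem~\ref{th:rates}(a) gives the rate $\delta^{2\alpha_2}$, which is polynomially smaller than the
$\delta$-term in Theorem 1 of Benhaddou~(2018). That bound is therefore not the minimax rate in general.
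Over Sobolev balls, a parametric term in $\delta$ appears in Delattre et al.~(2012). The product $V_1V_2$ in
$r_3$ is an analogue of the second-order variance term for many instruments (Bekker~(1994)).\\
{\bf(iv)} The upper bounds and the statistical lower bounds are unconditional. The statistical lower bounds do
not use the logarithm in \fr{kern}. Theorem~\ref{th:hard} does use it, and we do not know whether it can be
removed.\\
{\bf(v)} The restriction $k_*\ll n_*^{1/12}$ comes from our embedding of the hypergraph. Beyond it, and for
$p>1$, we do not determine the polynomial-time rate. The gap between the exponents is numerically small in
examples (i) and (ii). The extreme ratio $2/3$ is approached with mild blur and many very noisy channels.\\
{\bf(vi)} Our estimators use the parameters of the model. The lower bounds hold even when these parameters are
known, so they apply to adaptive estimators as well.
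}\end{remark}

\section{Proofs.}

{\bf Proof of Lemma \ref{lem:noise}.}
Let $Z$ be fractional Gaussian noise with index $\alpha$. We claim that, for real trigonometric polynomials $h$,
\be\label{equiv}
\mathrm{Var}\int_0^1h(t)Z(t)\,dt\asymp\sum_m(1\vee|m|)^{\alpha-1}|\tilde h(m)|^2 .
\ee
This is clear for $\alpha=1$. Otherwise let $\gamma=(1-\alpha)/2\in(0,1/2)$. Up to constants, the two sides are
the suprema of $(\int_0^1h\phi)^2$ over the unit balls of the homogeneous Sobolev space $\dot H^\gamma(\RR)$ and
of the periodic space $H^\gamma(\mathbb T)$. Both spaces restrict boundedly to $H^\gamma(0,1)$; for the first,
use its embedding in $L^{2/\alpha}(\RR)$. Conversely, extension by zero is bounded from $H^\gamma(0,1)$ to
$H^\gamma(\RR)$ for $\gamma<1/2$ (Lions and Magenes~(1972), Chapter 1, Theorem 11.4). Periodizing the extension
gives a bounded map into $H^\gamma(\mathbb T)$. This proves \fr{equiv}.

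After the rescaling that defines $g_{lm}$, the covariance matrix of the real Fourier coefficients of the $i$-th
noise thus lies between $cD_i$ and $CD_i$, where $D_i$ is diagonal with entries $V_in^{a_i}$. In each direction,
add a Gaussian vector whose covariance is the difference. At $m=0$ the imaginary parts are pure noise and can be
added or discarded. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:upper}.}
We prove the bounds outside events of probability $O(e^{-cL^2})$. This suffices, since each estimator can be
projected onto $\{\|v\|\le R\}$.

\emph{Concentration.} Let $\zeta_i=S_i-\EE S_i$ and
\[
\varsigma_2=\sigma(\sigma+|\theta|)/\sqrt M,\qquad
\varsigma_1=(\sigma\bar\tau+\tau|\theta|)/\sqrt M,\qquad \varsigma_0=\tau\bar\tau/\sqrt M .
\]
For any finite family $\mathcal A$ of vectors, independent of the copies in use,
\be\label{conc}
\Big|\sum_ma_m\zeta_{im}\Big|\lesssim(1+\ln|\mathcal A|)^{1/2}\|a\varsigma_i\|\qquad\mbox{for all }a\in\mathcal A .
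\ee
Indeed, up to the cloning factor in the noise levels,
$y\overline{x'}-\theta|g|^2=\sigma\xi\overline{x'}+\tau\theta g\overline{\eta'}$. The second term is Gaussian.
The first is Gaussian given the second copy, and $|x'|\lesssim\bar\tau$ once all noise variables of that copy are
at most $L$ in modulus. The Gaussian tail bound and a union bound give \fr{conc} for $i=1$. The other two cases are
the same, using $|y'|\lesssim\sigma+|\theta|$. If $\|\theta\|_\infty\lesssim\bar\sigma$, the rescaled moments
satisfy \fr{conc} with every $\varsigma_i$ replaced by $\lambda$. This is so when $p=1$, because
$\|\theta\|_\infty\le R/\sqrt n$.

\emph{Approximation.} Let $\theta^\circ$ be obtained by deleting the entries of $F\theta$ of modulus at most
$Rk^{-1/p}$. Then
\be\label{approx}
\|F\theta^\circ\|_1\le\sqrt{kE},\qquad\|\theta-\theta^\circ\|^2\le E,\qquad
\|\theta^\circ\|\le R,\qquad\|\theta^\circ\|_\infty\le\bar\sigma .
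\ee

\emph{Selection.} Suppose $\|\theta\|_\infty\lesssim\bar\sigma$. We show that the output $\widehat h$ of
Estimator I satisfies
\be\label{select}
\|\widehat h-z\|^2\lesssim\mathcal E:=\min_{h\in\mathcal H}\|h-z\|^2+\lambda^2(1+\ln|\mathcal H|).
\ee
The function $\Psi_m$ is antisymmetric in $(h,h')$ and affine in the moments. We claim that the coefficients of
the moments are $O(|h-h'|)$, and that for some $K_1\lesssim1$,
\be\label{drift}
\EE\Psi_m(h,h')\ge K_1^{-1}|h-h'|^2-K_1|z_m-h'|^2 .
\ee
In the first case of the definition, $1\le|h-h'|\asymp|h'|$ and $w_m|z_m|^2\ge|h'|^2/2-|z_m-h'|^2$.
In the second, $1\le|h-h'|\asymp|h|$ and $w_m|z_m|^2\le|h|^2/8+2W|z_m-h'|^2$. Both claims follow in these cases.
In the third, \fr{drift} follows from $\EE Q_m(h)=w_m|z_m-h|^2$ and $|z_m-h|^2\ge|h-h'|^2/2-|z_m-h'|^2$.
For the coefficients, note that $1/\la h\ra^2$, $h/\la h\ra^2$ and $|h|^2/\la h\ra^2$ are entries of the orthogonal
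projection of $\CC^2$ onto the line through $(1,h)$. Two such projections differ by
$|h-h'|/(\la h\ra\la h'\ra)$ in operator norm.

Let $h^*\in\mathcal H$ be closest to $z$. By \fr{conc}, \fr{drift} and the inequality between arithmetic and
geometric means, there is $K_2\lesssim1$ with
\[
\Psi(h,h^*)\ge(2K_1)^{-1}\|h-h^*\|^2-K_2\mathcal E\qquad\mbox{for all }h\in\mathcal H .
\]
Antisymmetry gives $\max_h\Psi(h^*,h)\le K_2\mathcal E$. Hence $\Psi(\widehat h,h^*)\le K_2\mathcal E$, and
\fr{select} follows.

\emph{Proof of {\rm(i)}.} Use three copies, and let $y^0$ belong to the extra one. Put
$\mathcal D=\{m:|y^0_{1m}|>2(\sqrt W+L)\bar\sigma\}$. If the noise in $y^0$ is everywhere at most $2L\sigma$, then
$|\theta_m|>2\bar\sigma\ge2|\theta^\circ_m|$ on $\mathcal D$, and $|\theta_m|\lesssim\bar\sigma$ off $\mathcal D$.
Condition on $y^0$, and set $S_1$ and $S_2$ to zero on $\mathcal D$. The resulting moments have the means
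corresponding to $\theta'=\theta\,\II_{\mathcal D^c}$, and their rescaled versions satisfy \fr{conc} with
$\lambda$. Also $\|\theta'-\theta^\circ\|^2\le E$, since $|\theta^\circ_m|\le|\theta_m-\theta_m^\circ|$ on $\mathcal D$.

We now use Maurey's sampling argument. By \fr{approx}, $F\theta^\circ$ is a convex combination of $0$ and the $4n$
vectors with one nonzero entry, equal to $\pm\sqrt{2kE}$ or $\pm i\sqrt{2kE}$. The average of $\lceil k\rceil$
independent draws from this combination has mean squared error at most $2E$. The possible averages therefore give
a set of at most $(4n+1)^{\lceil k\rceil}$ candidates, one of which is within $\sqrt{2E}$ of $\theta^\circ$.
Apply \fr{select} to the rescaled candidates. Since $\lambda^2\bar\sigma^2/\bar\tau^2=\Delta$, this gives (i).

\emph{Proof of {\rm(iii)}.} Apply Estimator I to each frequency separately. Take for $\mathcal H$ a
$\lambda$-net of the disc of radius $\bar\tau$, which has $O(M)$ points. By \fr{select} the squared error in each
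$\theta_m$ is $\lesssim\Delta$.

\emph{Proof of {\rm(ii)}.} Let $h^+$ be the projection of $v^\circ+e+\zeta$ onto a closed convex set that contains
$v^\circ$ and lies in $\{\|Fv\|_1\le\Lambda\}$. Then $\|h^+-v^\circ\|^2\le\re\la e+\zeta,h^+-v^\circ\ra$, so
\be\label{proj}
\|h^+-v^\circ\|\le\|e\|+\min\big\{(2\Lambda\|F\zeta\|_\infty)^{1/2},\ \sqrt n\,\|F\zeta\|_\infty\big\}.
\ee
A step of Estimator II has this form, with $v^\circ=\theta^\circ$, $\Lambda=\sqrt{kE}$,
\[
e=(1-w/W)(h-\theta^\circ)+(w/W)(\theta-\theta^\circ),\qquad\zeta=(\zeta_1-h\zeta_0)/W .
\]
Here $\|e\|\le(1-1/W)\|h-\theta^\circ\|+\sqrt E$. Since $\|h\|,\|\theta\|\le R$, \fr{conc} gives
$\|F\zeta\|_\infty^2\lesssim\lambda_1^2:=\bar\tau^2(\sigma^2+\tau^2R^2/n)/M$. The square of the last term in
\fr{proj} is therefore $\lesssim E+(k\wedge n)\lambda_1^2$. The initial error is at most $R\le\sqrt{kE}$, and
iterating proves (ii).

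\emph{Proof of {\rm(iv)}.} Let $E$ be the asserted bound. If $E\ge R^2$, estimate by zero. Otherwise run
Estimator III with $k=R^2/E$. The choice of $E$ implies
\be\label{cond}
\bar E\ge k\lambda^2\qquad\mbox{and}\qquad\bar E\ge\min\{k^2\lambda^2,\ k^3\lambda^4/n\}.
\ee
We show by induction that $\|h-z\|\le D$. This proves (iv), because the final value of $D^2$ is $\lesssim\bar E$.
Note that $D^2\ge\bar E$ at every step.

We have $\omega\le1/H$ and $\omega|z|\le1/H+|z-h|/H^2$, so $\|\omega z\|\le2\sqrt n/H$. By \fr{conc} and the
choice of $K$, both $\|F(\omega\zeta_2)\|_\infty$ and $\|F(\omega z\bar\zeta_1)\|_\infty$ are at most $\mu/3$.
Hence $(z,w|z|^2)$ satisfies \fr{prog}. Let $(v,b)$ be any solution and put $d=z-v$. Then
\[
\|F(\omega d\bar S_1)\|_\infty\le2\mu,\qquad\|F(\omega(b-w|z|^2))\|_\infty\le4\mu/3 .
\]
Young's convolution inequality gives $\|F(z\bar d)\|_1\le2\Lambda^2/\sqrt n$ and
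$\|F(|d|^2)\|_1\le4\Lambda^2/\sqrt n$. Put $\Gamma=\mu\Lambda^2/\sqrt n$. Since $H\ge k\lambda/\sqrt n$, we have
$\Gamma\le K\bar E$. By Parseval's identity,
\begin{align*}
\sum\omega w|z|^2|d|^2&=\sum(\omega d\bar S_1)(z\bar d)-\sum(\omega z\bar\zeta_1)|d|^2\le6\Gamma,\\
\sum\omega|v|^2|d|^2&\le\sum\omega w|z|^2|d|^2+\sum\omega(b-w|z|^2)|d|^2\le12\Gamma .
\end{align*}
In particular $\sum\omega|d|^4\le36\Gamma$.

On $\Omega^c$ we have $\omega^{-1/2}\le2|z|+e'$ for a nonnegative vector $e'$ with $\|e'\|\le2D$. Indeed, if
$D<\sqrt nH_0$, then $\omega^{-1/2}\le2|h|$ on $\Omega^c$, and we take $e'=2|z-h|$. Otherwise $H=D/\sqrt n$, and we
take $e'=H+|z-h|$. The Cauchy--Schwarz inequality now gives
\[
\|d\,\II_{\Omega^c}\|^2\le\sum_{\Omega^c}\omega^{1/2}(2|z|+e')|d|^2
\le2\sqrt{6\Gamma}\,\|d\,\II_{\Omega^c}\|+12\sqrt\Gamma\,D .
\]
Thus $\|d\,\II_{\Omega^c}\|\le D/(2W)+CW\sqrt\Gamma$.

Apply \fr{proj} with $v^\circ=z$,
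\[
e=\II_\Omega(1-w/W)(h-z)-\II_{\Omega^c}\,d,\qquad\zeta=\II_\Omega(\zeta_1-h\zeta_0)/W .
\]
If $\Omega$ is empty, then $\zeta=0$. If not, then $H=H_0$ and $\bar E\le D^2<nH_0^2$, and we claim that
$\bar E\ge k\lambda^2H^2$. For $H_0=1$ this is the first part of \fr{cond}. For $H_0=k\lambda/\sqrt n$ we have
$\bar E<k^2\lambda^2$, so it follows from the second part. By \fr{conc},
$\Lambda\|F\zeta\|_\infty\lesssim\Lambda\lambda H\le\bar E$. In either case the new error is at most
$(1-\frac1{2W})D+K'\bar E^{1/2}$, which completes the induction. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:besov}.}
We have $(F\theta)_t=\la f,e_{j,t}\ra$ for the orthonormal functions
$e_{j,t}(x)=n^{-1/2}\sum_{m\in I_j}e^{2\pi im(x-t/n)}$. The Fourier transform of the Meyer wavelet is smooth and
has compact support away from the origin. Hence $\la e_{j,t},\psi_{j',t'}\ra$ vanishes unless $|j-j'|\le C$.
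Summation by parts bounds it by $C(1+n\,\mathrm{dist}(t/n-t'/2^{j'},\mathbb Z))^{-1}$. The row and column sums of
these matrices are at most $C(j+2)$, and so are their norms on $\ell_p$. Both statements follow; the coarsest
levels affect only the constants. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:poly}.}
We have $P''>1900$, $P(2)=135$ and $P'(2)=328$. Hence $P\ge135-328^2/3800>1$.
For a standard normal $Z$, the values of $\EE Z^hP(Z)$ for $h=0,\dots,4$ are
\[
5000,\quad-4500,\quad8100,\quad-14580,\quad34344 .
\]
Substitution gives $\EE Z\Phi_1(Z)=\EE Z\Phi_2(Z)=\EE(Z^2-1)\Phi_2(Z)=0$. By Gaussian integration by parts,
\be\label{herm}
\EE\Phi_i^{(h)}(Z)=0\qquad\mbox{for }1\le h\le i .
\ee
The Fourier coefficient of $e^{xG}$ with index $\gamma$, $|\gamma|\le6$, is
\[
\Big(\frac{x}{\sqrt{2k}}\Big)^{|\gamma|}\prod_{v=1}^k\sum_{h\ge0}\frac{(x^2/2k)^h}{h!\,(h+|\gamma_v|)!}
=\frac{(2k)^{-|\gamma|/2}}{\prod_v|\gamma_v|!}\Big(x^{|\gamma|}e^{x^2/2}+O(1/k)\Big),
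\]
where the error term refers to each Taylor coefficient in $x$ of order at most $6$. Now $x^{h}e^{x^2/2}$ is the
mean of the $h$-th derivative of $Z\mapsto e^{xZ}$. Comparing Taylor coefficients, we get
\[
c_{i,\gamma}=\frac{(2k)^{-|\gamma|/2}}{\prod_v|\gamma_v|!}\Big(\EE\Phi_i^{(|\gamma|)}(Z)+O(1/k)\Big).
\]
This gives \fr{coef} for $|\gamma|>i$. For $1\le|\gamma|\le i$, \fr{herm} gives $c_{i,\gamma}=O(k^{-3/2})$, which
suffices since $i\le2$. The product formula also gives the stated dependence on $\gamma$, and allows the
$c_{i,\gamma}$ to be computed. $\Box$

\medskip
In the next two proofs $\varphi$ is the standard normal density, and
$\mathsf H^2(p_1,p_2)=\int(\sqrt{p_1}-\sqrt{p_2})^2$. For $v\in\RR^2$ let
$\mathcal Q_v=\frac12N(v,I_2)+\frac12N(-v,I_2)$. Its density is $\varphi\rho_v$, where
\be\label{mix}
\rho_v(x)=e^{-|v|^2/2}\cosh\la v,x\ra\ge e^{-|v|^2/2},\qquad\int\varphi\rho_v\rho_{v'}=\cosh\la v,v'\ra .
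\ee

\noindent
{\bf Proof of Theorem \ref{th:hard}.}
Suppose that a polynomial-time estimator has risk $O(r_4T^{-2c_0})$. Decreasing $c_0>0$, we may assume that
$k:=\lceil k_*T^{c_0}\rceil\ll n_*^{1/12}$. Given $N$, choose $T$ and $n=2^j\asymp n_*$ so that $n\asymp N^6$ and
$n>168(2N)^6$. Then $T$ is polynomial in $N$, and $N^c\le k\le N^{1/2-c}$ for large $N$. We construct a test between
$\mathcal G(N+5)$ and $\mathcal G(N+5,k+5)$.

Take $\sigma,\tau$ from the second part of Lemma~\ref{lem:noise}, and put
\[
E=r_4T^{-c_0}L^{-3},\qquad\vartheta=\sqrt{E/n}\,/\sigma,\qquad d_i=\vartheta^i\tau^{i-2},\quad i=0,1,2 .
\]
By \fr{crit}, $nM/\tau^4\asymp k_*$ and $r_4\asymp k_*^2\sigma^2\tau^2/M$. Hence $nMd_0^2\asymp k_*$ and
$nMd_2^2=ME^2/(n\sigma^4)\le Ck_*^3$. Since $d_1^2=d_0d_2$,
\be\label{snr}
nMd_i^2\le Ck^{i+1}T^{-c_0},\qquad i=0,1,2 .
\ee

Steps 1--5 are run for every ordered $5$-tuple $(o_1,\dots,o_5)$ of distinct vertices, with the other vertices
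labelled $1,\dots,N$. We analyse them under the planted law, given the clique, for one fixed tuple inside it.
Let $\mathcal C\subset\{1,\dots,N\}$ be the rest of the clique, so that $|\mathcal C|=k$. Each rejection sampler is
stopped after $\lceil L^2\rceil$ attempts, and then returns a standard normal draw.

\emph{Step 1. Gaussian variables.} This step combines the restriction to fixed vertices of Zhang and Xia~(2018)
with the rejection kernel of Ma and Wu~(2015) and Brennan et al.~(2018). For each $U\subset\{1,\dots,N\}$ with
$1\le|U|\le6$, read the edge $U\cup\{o_1,\dots,o_{6-|U|}\}$. These edges are distinct. They are present if
$U\subset\mathcal C$, and are otherwise independent fair bits. If the edge is present, draw $X_U$ from $N(1/L,1)$.
If not, draw $X_U$ by rejection from the density proportional to $(2\varphi(x)-\varphi(x-1/L))_+$. The negative
part of $2\varphi(x)-\varphi(x-1/L)$ has mass $O(e^{-cL^2})$. So, up to total variation $o(1)$, the $X_U$ are
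independent with laws $N(L^{-1}\II(U\subset\mathcal C),1)$.

\emph{Step 2. Positions.} Take a prime $Q\in[N,2N]$. By Bose and Chowla~(1962) there are integers
$b_1,\dots,b_N\in[1,Q^6]$ such that distinct multisets of six indices have distinct sums. They are discrete
logarithms in the field with $Q^6$ elements, so they can be found in time polynomial in $N$. Put $t_v=b_v+13Q^6$.

The map $\gamma\mapsto\la\gamma,t\ra$ is injective on $\{\gamma\in\mathbb Z^N:|\gamma|\le6\}$. Indeed, if
$\la\gamma-\gamma',t\ra=0$, the shift $13Q^6$ forces the entries of $\gamma-\gamma'$ to sum to zero. Its positive and
negative parts then have the same size, at most six. Padding both to size six shows that they coincide, so
$\gamma=\gamma'$. Also $|\la\gamma,t\ra|\le84Q^6<n/2$.

Draw independent uniform phases $\phi_v^0$, and for $m\in I_j$ put
\[
\phi_v(m)=2\pi t_vm/n+\phi_v^0,\qquad\chi_\gamma(m)=\sqrt{2/n}\,\cos\la\gamma,\phi(m)\ra .
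\]
From now on $\gamma$ runs over one representative of each pair $\pm\gamma$ with $1\le|\gamma|\le6$. The
$\chi_\gamma$ are orthonormal in $\RR^n$ and orthogonal to the constants.

\emph{Step 3. The target instance.} Define
\be\label{inst}
G(m)=\sqrt{\frac2k}\sum_{v\in\mathcal C}\cos\phi_v(m),\qquad
\theta_m=\sqrt{\frac En}\Big(\frac95+G(m)\Big),\qquad g_{lm}=\pm\sqrt{P(G(m))},
\ee
with independent uniform signs. At all other levels take $\theta=0$ and $g_{lm}=1$.

The vector $F\theta$ has one entry of modulus $\frac95\sqrt E$ and $2k$ entries of modulus $\sqrt{E/(2k)}$, and
the rest vanish. So $\|F\theta\|_p^2\le CEk^\beta\le Cn^{-u}L^{-3}$, and Assumption 2 holds by
Lemma~\ref{lem:besov}. By Hoeffding's inequality, $\max_m|G(m)|\le C\sqrt{\ln n}$ with probability $1-o(1)$ over
the phases. Fix such phases. Then $1\le g_{lm}^2\le C\ln^2n$, so Assumption 1 holds for large $n$. It remains to
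simulate data from \fr{inst} without knowing $\mathcal C$.

\emph{Step 4. The three moments.} By Lemma~\ref{lem:poly},
\[
\Phi_i(G)=c_{i,0}+\sqrt{2n}\sum_\gamma c_{i,\gamma}\,\II(\mathrm{supp}\,\gamma\subset\mathcal C)\,\chi_\gamma ,
\]
and the $c_{i,\gamma}$ are known. Each set $U$ is the support of a bounded number of vectors $\gamma$. Clone $X_U$
into one copy for each triple $(i,l,\gamma)$ with $\mathrm{supp}\,\gamma=U$. After normalization to unit variance,
each copy has mean $\II(U\subset\mathcal C)$ times a known number that is at least $c/(L\sqrt M)$. By \fr{coef} and
\fr{snr},
\[
L^4d_i\sqrt{2n}\,|c_{i,\gamma}|\le CL^4T^{-c_0/2}/\sqrt M=o\big(1/(L\sqrt M)\big).
\]
Shrinking each copy and adding noise, we can therefore give it unit variance and mean
$L^4d_i\sqrt{2n}\,c_{i,\gamma}\II(U\subset\mathcal C)$. For each $(i,l)$, use these variables as coordinates along
the $\chi_\gamma$. Add standard Gaussian noise on the orthogonal complement, and add the constant
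$L^4d_ic_{i,0}$. We obtain independent variables $\Xi_{ilm}\sim N(L^4d_i\Phi_i(G(m)),1)$. Equivalently,
\be\label{means}
\EE(\Xi_{2lm},\Xi_{1lm},\Xi_{0lm})=L^4(v_1^2,\ v_1v_2,\ v_2^2),\qquad
v=v(m):=\sqrt{P(G(m))}\,\Big(\frac{\theta_m}\sigma,\frac1\tau\Big).
\ee
By \fr{snr}, $|v|^4\lesssim k^3/(nM)\ll1$.

\emph{Step 5. From moments to data.} Under \fr{inst}, the pairs $(\re y_{lm}/\sigma,\re x_{lm}/\tau)$ are
independent with laws $\mathcal Q_{v(m)}$, and the imaginary parts are pure noise. We approximate $\mathcal Q_v$ by
sampling from a signed kernel; compare Brennan and Bresler~(2020) and Lou et al.~(2024). For each $(l,m)$ let
\[
\ell_\Xi(x)=1+L^{-4}\big\{\Xi_2(x_1^2-1)/2+\Xi_1x_1x_2+\Xi_0(x_2^2-1)/2\big\}.
\]
Propose $x\sim N(0,I_2)$, and accept with probability $\ell_\Xi(x)/2$, truncated to $[0,1]$. With probability
$1-O(e^{-cL^2})$ we have $\max_i|\Xi_i|\le L$, and then there is no truncation for $|x|\le L$. Since
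$\int\varphi\ell_\Xi=1$, the conditional density of the output is then within $O(e^{-cL^2})$ of $\varphi\ell_\Xi$
in $L^1$. Average over $\Xi$ and use \fr{means}. The density $\pi$ of the output satisfies
\[
\|\pi-\varphi\ell\|_1=O(e^{-cL^2}),\qquad\ell(x)=1+(\la v,x\ra^2-|v|^2)/2 .
\]
The function $\ell$ is the part of degree at most two of the Hermite expansion of $\rho_v$. So
$\int\varphi(\rho_v-\ell)^2=\cosh|v|^2-1-|v|^4/2\le|v|^8$. By \fr{mix},
\[
\mathsf H^2(\pi,\varphi\rho_v)\le2\|\pi-\varphi\ell_+\|_1+2\int\varphi\frac{(\rho_v-\ell_+)^2}{\rho_v}
\le C\big(e^{-cL^2}+|v|^8\big).
\]
The sum over the $nM$ independent pairs is $\lesssim k^6/(nM)\ll1$. Add the imaginary parts, simulate the other
levels that the estimator reads, and apply Lemma~\ref{lem:noise}. The result is within total variation $o(1)$ of
model \fr{model}, with the signal and the random kernels \fr{inst}.

\emph{Step 6. The test.} Run the estimator, and let $\widehat\theta$ be its Fourier coefficients on $I_j$. Its
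risk is $o(E)$ for every choice of signs, so $\|\widehat\theta-\theta\|^2/E\to0$ in probability. Write
$\chi_v=\sqrt{2/n}\cos\phi_v$. Then $\la\theta,\chi_v\ra=\sqrt{E/k}\,\II(v\in\mathcal C)$. By Bessel's inequality,
the set
\[
\widehat{\mathcal C}=\big\{v:\re\la\widehat\theta,\chi_v\ra\ge\tfrac12\sqrt{E/k}\big\}
\]
differs from $\mathcal C$ in at most $4k\|\widehat\theta-\theta\|^2/E$ vertices.

Declare that a clique is planted if, for some $5$-tuple, $|\widehat{\mathcal C}|\ge k/2$ and at least three quarters
of the $6$-subsets of $\widehat{\mathcal C}$ are edges. Under the planted law this happens with probability
$1-o(1)$. Under the null law, Hoeffding's inequality bounds the probability that any such vertex set exists by
$\sum_{h\ge k/2}(N+5)^h\exp(-\binom h6/8)=o(1)$. The test runs in polynomial time, contradicting Assumption 3. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:rates}.}
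The condition on $s$ reads $a_1\vee a_2\le u\le a_1+a_2$.

\emph{Upper bounds.} Estimate all levels with $n>T^C$ by zero. For large $C$ their total contribution is
negligible. There remain $O(L)$ levels. By Lemmas~\ref{lem:noise} and \ref{lem:besov}, Lemma~\ref{lem:upper} applies
to each with $R^2=CL^2n^{-u}$, $\sigma^2\asymp V_1n^{a_1}$ and $\tau^2\asymp V_2n^{a_2}$. The zero estimator has
risk at most $R^2$. Since $u\ge a_2$, we always have $\tau^2R^2/M\lesssim r_2$. There are three cases.

If $\tau\le1$, we may assume that $R^2\ge r_1$, and we use (ii) with $k=R^2/r_1$. As functions of $n$, $n\sigma^2/M$
increases and $k\sigma^2/M$ does not increase. Both are $\lesssim r_1$ at $n=r_1^{-1/(u+1)}$. The risk is therefore
$\lesssim r_1+r_2$.

If $\tau>1$ and $R^2\ge n\sigma^2$, then (iii) gives the bound $n\Delta\le4\tau^2R^2/M\lesssim r_2$.

If $\tau>1$ and $R^2<n\sigma^2$, then $\Delta\asymp V_1V_2n^{a_1+a_2}/M$. Here $R^2$ decreases in $n$, while
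$R\Delta^{1/2}$ does not decrease. Evaluating both at $n=r_3^{-1/u}$ gives
$\min\{R^2,R\Delta^{1/2}\}\lesssim r_3$. Using (i) with $k=R\Delta^{-1/2}$, or zero if this is less than one, proves
the upper bound in (a).

Only the third case used an inefficient estimator. If we use (iv) instead, the additional risk is
$\lesssim\min\{E_1(n),E_2(n)\}$, where
\[
E_1(n)=\Big(\frac{V_1V_2}M\Big)^{1/3}n^{(a_1+a_2-2u)/3},\qquad
E_2(n)=\Big(\frac{V_1V_2^3}{M^2}\Big)^{1/4}n^{(a_1+3a_2-1-3u)/4}.
\]
We have $E_1(n)\le(V_1V_2/M)^{1/3}\le r_3^{2/3}$, which proves the upper bound in (c).

The condition in (b) reads $a_1\vee a_2<u\le a_2+(a_1-1)/3$. It gives
\be\label{gapc}
2a_2-1-u\ge2u-a_1-a_2>0 .
\ee
Hence $3(2a_2-1)>u+a_1+a_2$, and \fr{crit} has a unique solution. Moreover $E_1$ decreases, $E_2$ does not
decrease, and $E_1(n_*)=E_2(n_*)=r_4$. This proves the upper bound in (b).

\emph{Lower bound in {\rm(a)}.} By Lemma~\ref{lem:noise} it suffices to work in \fr{block}.

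For $r_1$, take $g_{lm}=1$ and $n\asymp r_1^{-1/(u+1)}$. Let the entries of $F\theta$ be independent and uniform on
$\{\pm c\sigma/(L\sqrt M)\}$. These signals are admissible by Lemma~\ref{lem:besov}. Each sign is misidentified with
probability bounded away from zero, so the Bayes risk is at least $cn\sigma^2/(L^2M)\asymp r_1/L^2$.

For $r_2$, use $m=0$, a small constant $\theta^0>0$ and $h=c\sqrt{r_2}$. Compare
$(\theta,g_l)=(\theta^0,1+h)$ with $(\theta^0(1+h),1)$. The law of $y$ is the same under both, and the Kullback
divergence for $x$ is $O(Mh^2/V_2)=O(1)$. The risk is therefore at least $cr_2$.

For $r_3$, take $n\asymp r_3^{-1/u}$, so that $\sigma^2\tau^2/M\asymp r_3$. Let the $g_{lm}$ be independent uniform
signs, and compare $\theta\equiv h$ with $\theta\equiv-h$, where $nh^2=cr_3/L^2$. Then $F\theta$ has one nonzero
entry, so both signals are admissible, whatever $p$ is. Each pair $(l,m)$ yields $\mathcal Q_v$ or $\mathcal Q_{v'}$,
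with $v=(h/\sigma,1/\tau)$ and $v'=(-v_1,v_2)$. We claim that
\[
\mathsf H^2(\mathcal Q_v,\mathcal Q_{v'})\le Cv_1^2v_2^2 .
\]
Since $\mathcal Q_{v'}=\mathcal Q_{-v'}$, convexity gives the bound $C(v_1^2\wedge v_2^2)$. This suffices if
$v_1\vee v_2\ge1$. Otherwise \fr{mix} gives the bound
$C\int\varphi(\rho_v-\rho_{v'})^2=4C\sinh(v_1^2)\sinh(v_2^2)$. The sum over all pairs is
$O(nMh^2/(\sigma\tau)^2)=o(1)$, so the risk is at least $cnh^2\asymp r_3/L^2$.

\emph{Remainder of {\rm(b)}.} If $k_*=O(1)$, then $r_4=O(r_3)$ by \fr{r4}, and the lower bound follows from (a).
Otherwise it follows from (a) and Theorem~\ref{th:hard}.

For the open set, take $n_*=T$, $k_*=T^{1/13}$ and $V_2=1$, and define $M$ and $V_1$ by \fr{crit}. Then $M\gg1$ and
$V_1=T^{a_2-1-u-a_1}k_*^{-2}\ll1$. By \fr{r4}, $r_3\ll r_4$. By \fr{gapc}, $r_2/r_4=T^{u+1-2a_2}\ll1$. Finally
$r_1\le r_3$, because $(u+1)/(u+a_1+2)\ge u/(u+a_1+a_2)$. The relations $r\ll r_4$, $k_*\ll n_*^{1/12}$, $M\gg1$ and
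$V_1\ll1$ persist under small changes of the exponents, including changes that make $V_2\ll1$.

\emph{Sharpness in {\rm(c)}.} Let $\alpha_1=\alpha_2=1$ and $s=2\nu+1/2$, so that $u=a_1+a_2=4\nu$. Take $n_*=T$,
$k_*=T^{1/13}$ and $V_2=T^2$, and define $M$ and $V_1$ by \fr{crit}. Then
\[
r_3=T^{-4\nu-3/26},\qquad r_4=T^{-4\nu-1/13},\qquad r_2=r_4/T\le r_3,\qquad r_1\le(V_1/M)^{1/2}\le r_3 .
\]
Thus $\ln r_4/\ln r\to2/3$ as $\nu\to0$, and Theorem~\ref{th:hard} completes the proof. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:fixed}.}
Put $b=u/\beta>0$. Since $|a_1-a_2|<1$, condition \fr{range} implies
\be\label{ineq}
b+2u<2a_2-1,\qquad b<a_1+a_2,\qquad b<2a_1+1,\qquad 2a_1+1<3(2a_2-1).
\ee
For fixed $M$, system \fr{crit} has a solution with $k_*\asymp n_*^\kappa$ and $n_*\gg1$ when
\[
\frac{\ln V_1}{\ln V_2}\to\frac{2u+2a_1+1+(3+2\beta)\kappa}{2a_2-1+\kappa}.
\]
The right side equals $\varrho_0$ at $\kappa=0$. It is strictly increasing in $\kappa$, because \fr{ineq} gives
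$\varrho_0<3+2\beta$. So the hypothesis on $\varepsilon$ and $\delta$, read as a condition on their exponents, means
that $\kappa>0$ is small, and Theorem~\ref{th:hard} applies. The first inequality in \fr{range} says that
$2s>s_1+s_2$, so $r_4\gg r_3$. The bound $\mathcal R\gtrsim r_3$ was proved above for every $p$. It remains to show
that $\mathcal R\lesssim r_3$.

Let $n_3=r_3^{-1/u}$, and estimate the levels with $n>n_3$ by zero. This costs $\lesssim r_3$. For
$n=n_3^{1-y}$ with $0\le y\le1$, take $k=n_3^{by}$. Then $E\lesssim r_3$, and
\[
\sigma^2\asymp r_3\,n_3^{-1/2-a_1y+O(\kappa)},\qquad\tau^2\asymp n_3^{1/2-a_2y+O(\kappa)},\qquad
k\sigma^2\tau^2\asymp r_3\,n_3^{(b-a_1-a_2)y}\le r_3 .
\]
Fix a small $y_0>0$. For $y\le y_0$ and small $\kappa$ we have $\tau\ge1$ and $k^2\tau^2\le n$. Then
$k\Delta\le C(k\sigma^2\tau^2+E)$, and Lemma~\ref{lem:upper}(i) gives risk $\lesssim r_3$.

For $y\ge y_0$ use Lemma~\ref{lem:upper}(ii). Besides $E$ and $k\sigma^2\tau^2$, its terms are at most
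\[
(k\wedge n)\sigma^2,\qquad(k\wedge n)\tau^2R^2/n,\qquad k\tau^4R^2/n .
\]
Let $h(y)=\min\{by,1-y\}$. Up to logarithms, the ratios of these terms to $r_3$ are powers of $n_3$. Up to
$O(\kappa)$, the exponents are
\[
h(y)-a_1y-\tfrac12,\qquad h(y)+(u+1-a_2)y-\tfrac12,\qquad(b+u+1-2a_2)y .
\]
The first two are piecewise linear. By \fr{ineq} they are negative at $y=0$, $y=1/(1+b)$ and $y=1$, and hence on
$[0,1]$. The third is negative on $[y_0,1]$. So for small $\kappa$ every level has risk $\lesssim r_3$. The
inequalities that restrict $\kappa$ are strict and continuous in $s$, which gives the local uniformity. $\Box$

\end{document}
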